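\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bx}{\mathbf{x}}
\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{asm}{Assumption}
\newtheorem{rem}{Remark}

\title{KAM Theory for Hamiltonian Neural Networks with Learned Coordinates:\\
One Equilibrium Protects the Tori}
\author{Claude}
\date{Autonomous unpublished manuscript}

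\begin{document}
\maketitle

\begin{abstract}
When canonical coordinates are unknown, a Hamiltonian neural network has to learn them together with the energy. Training then controls the vector field of the model but not its symplectic form, and the threshold in the Kolmogorov--Arnold--Moser (KAM) theorem depends on that form. We study when such a model keeps the invariant tori of an analytic, non-degenerate integrable system over a box of actions. If the region contains the elliptic equilibrium, and this equilibrium has no resonance of order at most four, then every model with error $\eps$ in an analytic norm has tori that fill the region up to volume $O(\sqrt\eps)$. The constants are independent of both networks. If the region omits the equilibrium, there are arbitrarily accurate models all of whose orbits escape. In that case a bound on the first derivatives of the coordinate network restores the tori. Both positive results rest on a zero--one law: under an arbitrary small analytic perturbation, Hamiltonian or not, the surviving Diophantine frequencies are either all of them or a null set. A generalization bound turns these theorems into guarantees for models with non-zero training loss.
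\end{abstract}

\section{Introduction}
In canonical coordinates $u\in\R^{2M}$, a conservative mechanical system obeys
\begin{align}\label{eq:ham}
\frac{\dd u}{\dd t}=S\frac{\partial H}{\partial u},\qquad
S=\begin{pmatrix}O&I\\-I&O\end{pmatrix}.
\end{align}
A Hamiltonian neural network (HNN) \cite{GDY} fits $H$ to data. Measurements are seldom canonical, since the momenta are defined through the unknown dynamics. Chen, Matsubara and Yaguchi \cite{CMY} therefore considered the model
\begin{align}\label{eq:model}
\frac{\dd x}{\dd t}=Y(x):=\Bigl(\frac{\partial u}{\partial x}\Bigr)^{-1}S
\Bigl(\frac{\partial u}{\partial x}\Bigr)^{-\top}\frac{\partial H}{\partial x},
\end{align}
in which $x$ is the observed state and both $u(x)$ and $H(x)$ are networks. They also proposed to combine generalization bounds with the KAM theorem, in order to show that an imperfectly trained model of an integrable system is still quasi-periodic. That part of their work treats only \eqref{eq:ham}. This paper addresses the same question for \eqref{eq:model}.

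The difficulty is that the loss sees only $Y$. The field determines neither the energy nor the symplectic form. For uncoupled oscillators, for example, the energy and the area form of each oscillator can be multiplied by a separate constant. A small loss therefore does not make the learned pair $(u,H)$ close to the true pair. The classical theorem needs the perturbation to be small relative to norms of the symplectic form, its derivatives and its inverse, and the loss bounds none of these.

The difficulty is not merely technical. We show that the models \eqref{eq:model} are dense in $L^p$ among \emph{all} vector fields. Moreover, in a region covered by action--angle variables, which is the usual setting of the KAM theory, a model can be arbitrarily accurate in an analytic norm and have no invariant set.

Our main theorem says that this cannot happen once the region includes an elliptic equilibrium without low-order resonances. \emph{The KAM conclusion then holds below a threshold that involves only the vector field.} It is even enough that \eqref{eq:model} hold in some neighborhood of the equilibrium, however small. The reason is that the obstruction to the persistence of a torus extends holomorphically to certain complex frequencies. The obstruction vanishes for very small tori, on which any symplectic form looks constant, and so it vanishes for the large tori as well.

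Our contributions are the following.
\begin{enumerate}
\item \textbf{A KAM theorem that is uniform over all learned coordinates (Theorem \ref{thm:eq}), and a counterexample for every box that omits the equilibrium (Theorem \ref{thm:counter}).}
\item \textbf{A zero--one law for KAM tori under arbitrary analytic perturbations (Theorem \ref{thm:01}).}
\item \textbf{A KAM theorem without an equilibrium that uses only the Lipschitz constant and the Jacobian determinant of the coordinate network (Theorem \ref{thm:dist}).}
\item \textbf{Guarantees in terms of the training loss and the sample size (Theorem \ref{thm:stat}).}
\end{enumerate}

\section{Related work}
Coordinates or symplectic forms are learned in Poisson neural networks \cite{JZKK}, in neural symplectic forms \cite{NSF}, and in recent architectures such as \cite{He,PP}. On the theoretical side, Chen and Tao \cite{CT} proved linear growth of the prediction error for learned generating functions of integrable systems. Hu, Ortega and Yin \cite{HOY} obtained convergence rates for a kernel estimator of $H$. These two results, like the KAM analysis in \cite{CMY}, take the symplectic form as known.

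In the KAM theory, the estimate $O(\sqrt\eps)$ for the volume not covered by tori is classical \cite{Poschel}. The formulation in \cite{LGJV} allows a general exact symplectic form, with constants that depend on analytic norms of the form. For maps of an annulus, Moser \cite{Moser62} replaced the symplectic structure by an intersection property, which involves no constants. Theorems \ref{thm:eq} and \ref{thm:dist} provide substitutes for this property for flows with any number of degrees of freedom. Some control of the derivatives of the \emph{error} cannot be avoided, even in canonical coordinates \cite{CW}, and we use an analytic norm.

Several of our tools are borrowed. Modifying terms are due to Moser \cite{Moser67}, and their elimination by exactness follows Herman's method \cite{Fejoz}. Lemma \ref{lem:counter} is a version of Moser's theorem for complex frequencies, proved by a Newton scheme of the type in \cite{Zehnder,LGJV}. The suggestion that small divisor problems depend on the frequency in a generalized analytic way goes back to Kolmogorov \cite{Kolmogorov}. The work closest to Theorem \ref{thm:01} is that of Carminati, Marmi and Sauzin \cite{CMS}, who proved that the invariant curves of standard-like area-preserving maps depend quasi-analytically on their single frequency. Krikorian \cite{Krikorian} used a related propagation of smallness to study Birkhoff normal forms. In those works the system is symplectic and the tori are known to exist, whereas we use continuation in the frequency to prove that they exist. Finally, Lemma \ref{lem:pf} is a quantitative instance of the weak continuity of wedge products of closed forms \cite{RRT}. To our knowledge, Theorems \ref{thm:01}, \ref{thm:eq} and \ref{thm:dist} are new.

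\section{Brief introduction to the target systems and the models}
Let $M\ge2$. We identify $x\in\R^{2M}$ with $z\in\C^M$ and write $z_j=\sqrt{2J_j}\,e^{i\theta_j}$.

\begin{asm}\label{a:target}
The region is $R=\{x: J\in\Delta\}$, where $\Delta=\prod_j[a_j,b_j]$ and $0\le a_j<b_j$. The target vector field $X$ is
\[
\dot z_j=i\,\omega_j(J)\,z_j,\qquad \omega=\nabla h .
\]
The map $\omega$ is real analytic near $\Delta$ and injective on $\Delta$, and $\det D\omega\ne0$ on $\Delta$.
\end{asm}

This assumption is in force throughout. An analytic integrable system takes this form near a regular torus by the Liouville--Arnold theorem, with all $a_j>0$. It takes this form near a non-degenerate elliptic equilibrium by \cite{Vey}, with all $a_j=0$. The learner need not know these variables. The form \eqref{eq:model} is preserved by a change of $x$, and a fixed analytic change affects only the constants below.

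Let $R_\rho$ be the $\rho$-neighborhood of $R\subset\R^{2M}$ in $\C^{2M}$, and let $\|\cdot\|_\rho$ be the supremum norm of holomorphic maps on $R_\rho$. We fix any $\rho>0$ that is small enough in terms of the target. The constants $c,C$ may depend on the target, on $\rho$, and on parameters fixed in a statement. They never depend on $Y$, $u$ or $H$. The mean over $\T^M=(\R/2\pi\Z)^M$ is denoted by $\langle\cdot\rangle$.

\begin{dfn}
A vector field $Y$ is a \emph{model} on a set $V$ if \eqref{eq:model} holds near $V$ for some $C^2$ maps $u,H$ with $\det Du\ne0$. The \emph{distortion} of $u$ on $V$ is
\[
\dis_V(u)=\sup_V\|Du\|^{2M}\Big/\inf_V|\det Du| .
\]
\end{dfn}

The matrix $(Du)^\top S^{-1}Du$ defines an exact symplectic form $\Omega$ of class $C^1$, and \eqref{eq:model} reads $\Omega(\,\cdot\,,Y)=\dd H$. In particular, the flow of $Y$ preserves $\Omega$.

\begin{lem}\label{lem:flux}
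If $Y$ is a model on $V$, then for every smooth $K:\T^M\to V$, every $\nu\in\R^M$ and every $j$,
\[
\bigl\langle\Omega_{K}\bigl(\partial_jK,\;Y(K)-DK\,\nu\bigr)\bigr\rangle=0 .
\]
\end{lem}
\begin{proof}
The term with $Y$ is $\partial_j(H\circ K)$. The other term is a constant combination of the coefficients of the exact form $K^*\Omega$. Both have zero mean.
\end{proof}

The next definition records the usual conclusion of the KAM theorem.

\begin{dfn}
A vector field $Y$ \emph{keeps the tori up to $\eta$} if, apart from a set of volume at most $\eta$, the region $R$ is a union of analytic invariant $M$-tori of the following kind. The flow on the torus is analytically conjugate to a translation with a Diophantine frequency $\nu$, and $|\omega(J)-\nu|\le\eta$ at each of its points.
\end{dfn}

\section{Main Results}
\subsection{Approximation Properties of Models with Learned Coordinates}
We begin with two negative results. Both use the classical observation that a rectifiable field is Hamiltonian: if $Du\,Y=e_1$, then \eqref{eq:model} holds with $H=u_{M+1}$.

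\begin{thm}\label{thm:dense}
Let $p<\infty$. Every continuous vector field $F$ on $R$ is a limit in $L^p(R)$ of models for which $u,H$ are $\tanh$ networks and $u$ is injective on $R$.
\end{thm}
\begin{proof}
Let $\delta>0$. Cover $R$, up to volume $\delta$, by finitely many disjoint closed balls in $R$, on each of which $F$ is within $\delta$ of a constant $c_i\ne0$. Since $SO(2M)$ is connected, there is a diffeomorphism $\psi$ of $\R^{2M}$ that is the identity outside the balls and, on a slightly smaller concentric ball in each, is a rotation taking $c_i$ to $|c_i|e_1$. Take cutoffs $0\le\chi_i\le1$ supported in the smaller balls and equal to one on all but volume $2\delta$ of $R$. Put
\[
Y=\sum\chi_ic_i+\Bigl(1-\sum\chi_i\Bigr)\delta\,\frac{\nabla\psi_1}{|\nabla\psi_1|}.
\]
Then $|Y|\le\sup|F|+\delta$, and $Y\to F$ in $L^p$ as $\delta\to0$. Because $\inf Y\cdot\nabla\psi_1>0$, every orbit crosses $\{\psi_1=0\}\cong\R^{2M-1}$ exactly once. The time elapsed since the crossing and the crossing point define a diffeomorphism $u$ with $Du\,Y=e_1$. Finally, $\tanh$ networks are dense in $C^1$ on compact sets \cite{HSW}, and being an embedding is open in $C^1$.
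\end{proof}

The next theorem shows that accuracy in a much stronger norm does not help by itself.

\begin{thm}\label{thm:counter}
Suppose that $0\notin R$. For every small $\eps>0$ there is a model on $R$, with $\tanh$ networks $u,H$ and with $u$ injective on $R$, such that
\[
\|Y-X\|_\rho\le\eps,\qquad \dis_R(u)\le C\eps^{1-2M},
\]
and every orbit of $Y$ leaves $R$ within time $C/\eps$.
\end{thm}
\begin{proof}
We may assume $a_1>0$. Let $Y=X+\kappa\,\partial/\partial J_1$ with $\kappa=c\eps$, so that $\|Y-X\|_\rho\le\eps/2$ and $\dot J_1=\kappa$. Put $F_j(J)=\int_{a_1}^{J_1}\omega_j(s,J_2,\dots,J_M)\,\dd s$. Then
\[
\phi=\theta_1-F_1/\kappa,\qquad \zeta_j=z_je^{-iF_j/\kappa}\quad(j\ge2)
\]
are constant along orbits. Define
\[
u=\bigl(J_1/\kappa,\ e^{\re\zeta_2}\cos\phi,\ e^{\re\zeta_2}\sin\phi,\ \im\zeta_2,\ \zeta_3,\dots,\zeta_M\bigr)\in\R^{2M}.
\]
This map is injective, since it determines $J_1,\phi,\zeta$, hence $J$, and hence $z$. It satisfies $Du\,Y=e_1$, $\|Du\|\le C/\kappa$ and $\det Du=\pm e^{2\re\zeta_2}/\kappa$.

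It remains to replace $u$ by a network. The map $u$ is holomorphic, with non-vanishing determinant, on a complex neighborhood of $R$ that does not depend on $\kappa$. A compact real set is polynomially convex, so this neighborhood contains the polynomial hull of $\overline{R_{2\rho}}$ when $\rho$ is small. By the Oka--Weil theorem \cite{Hormander}, $u$ is a uniform limit of polynomials on $R_{2\rho}$. Each polynomial is a combination of powers $(w\cdot x)^m$. If $\tanh^{(m)}(b)\ne0$, a multiple of such a power is a locally uniform limit on $\C^{2M}$ of difference quotients of $s\mapsto\tanh(b+s\,w\cdot x)$ at $s=0$. A sufficiently accurate network, with $H=u_{M+1}$, has $\dot J_1\ge\kappa/2$ and all the stated properties.
\end{proof}

\begin{rem}
Confining the orbits does not prevent the failure. Let $M=2$, put $y=\omega(J)$, and let $\mathcal R$ be the rotation by a right angle. Take $\nu$ with irrational ratio and $k\in\Z^2$ with $\kappa=k\cdot\nu$ small and non-zero. The field $\dot\theta=y$, $\dot y=\kappa\mathcal R(y-\nu)$ preserves each tube $|y-\nu|\le c$, and its actions move around circles of fixed size. In the variables $\theta'=\theta-\kappa^{-1}\mathcal R^{-1}(y-\nu)$ and $y'=e^{-(k\cdot\theta')\mathcal R}(y-\nu)$ it reads $\dot\theta'=\nu$, $\dot y'=0$. It is thus a pair of harmonic oscillators, and hence a model.
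\end{rem}

\subsection{A Zero--One Law for Invariant Tori}
In this subsection $Y$ is any real analytic vector field of the form
\begin{align}\label{eq:freq}
\dot\theta=y+f(\theta,y),\qquad \dot y=g(\theta,y).
\end{align}
No Hamiltonian structure is assumed. Superscripts $\theta$ and $y$ denote components.

Put $\tau=2M+1$. Fix a basis $v_1,\dots,v_M$ of unit vectors such that $|k\cdot v_j|\ge c|k|^{-M}$ for all $k\in\Z^M\setminus\{0\}$. On any line parallel to some $v_j$, the points $\nu$ with $|k\cdot\nu|<2\gamma|k|^{-\tau}$ for some $k\ne0$ have total length at most $C\gamma\sum|k|^{-M-1}$. We fix $\gamma=\gamma(M)>0$ so that this length is at most $1/(16M)$.

To reach the equilibrium later, we let the scale vary with the frequency. Let $U\subset\R^M$ be bounded, open and connected. Let $r:\R^M\to[0,\infty)$ be $\frac12$-Lipschitz and positive on $U$, and put
\[
\cF=\{\nu\in\R^M:\ |k\cdot\nu|\ge\gamma\,r(\nu)|k|^{-\tau}\text{ for all }k\ne0\}.
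\]
Fix $\sigma>0$. We call $Y$ \emph{$\mu$-small at $\nu_0\in U$} if, with $r_0=r(\nu_0)$, the maps $f,g$ are holomorphic and
\[
|f|\le\mu r_0,\quad |g|\le\mu r_0^2\qquad\text{for }|\im\theta|<\sigma,\ |y-\nu_0|<r_0 .
\]
Dividing $y$ by $r_0$ and multiplying time by $r_0$ reduces this to the case $r_0=1$. We call these the rescaled variables at $\nu_0$.

Given $\nu$, write $\cL=\nu\cdot\partial_\theta$. For a vector $\lambda$ and a matrix $N$, put $\Lambda=(\lambda,N)$ and $Y_\Lambda=Y-(0,\lambda+N(y-\nu))$. We look for a torus $K(\theta)$, a $2M\times M$ matrix $W(\theta)$ and a modifying term $\Lambda$ such that
\begin{align}\label{eq:inv}
Y_\Lambda(K)=\cL K,\qquad DY_\Lambda(K)\,W=\cL W+DK .
\end{align}
These equations say that $Y_\Lambda$ equals $(\nu+a,0)+O(|a|^2)$ in the coordinates $(\theta,a)\mapsto K(\theta)+W(\theta)a$, which is a Kolmogorov normal form. For $f=g=0$, the quadruple $\bx=(K,W,\lambda,N)$ can be taken to be $\bx_0=((\theta,\nu),(O,I)^\top,0,O)$. We call $\bx$ \emph{normalized} if $\langle K^\theta-\theta\rangle=0$ and $\langle W^\theta\rangle=0$. We write $|\bx-\bx_0|_s$ for the supremum over $|\im\theta|<s$ of the differences of $K,DK,W,\lambda$ and $N$.

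\begin{lem}\label{lem:counter}
There are $\mu_0,\mu_1,C>0$, depending only on $M$ and $\sigma$, with the following property. Let $Y$ be $\mu$-small at $\nu_0$ with $\mu\le\mu_0$, and use the rescaled variables. For every $\nu$ in
\[
\cO=\{\nu\in\C^M:\ |\nu-\nu_0|\le\tfrac12,\ |k\cdot\nu|\ge\tfrac\gamma4|k|^{-\tau}\text{ for all }k\ne0\},
\]
system \eqref{eq:inv} has exactly one normalized solution with $|\bx-\bx_0|_{\sigma/2}\le\mu_1$. In this norm, the map $\nu\mapsto\bx-\bx_0$ is bounded by $C\mu$ and is $C\mu$-Lipschitz on $\cO$. It is real for real $\nu$ and holomorphic on every complex disc contained in $\cO$.
\end{lem}

The proof is in Appendix \ref{app:newton}. We decrease $\mu_0$ so that, by uniqueness, two centers whose scales differ by a factor of at most two give the same solution wherever both apply.

We say that $\nu\in\cF\cap U$ \emph{persists} if $\Lambda(\nu)=0$. By uniqueness, this holds exactly when $Y$ itself has an invariant torus of frequency $\nu$ with a normalized Kolmogorov normal form within $\mu_1$ of the unperturbed one.

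\begin{thm}[Zero--one law]\label{thm:01}
Let $Y$ be $\mu_0$-small at every point of $U$. Then either the persistent frequencies form a null set, or every $\nu\in\cF\cap U$ persists.

In the second case, the part of $\T^M\times U$ not covered by the tori has volume at most $C(\bar r+|U^+\setminus U|)$. Here $\bar r=\sup_Ur$, the set $U^+$ is the $\bar r$-neighborhood of $U$, and $C$ depends only on $M$ and on a bound for the diameter of $U$.
\end{thm}
\begin{proof}
Fix $\nu_0\in U$, rescale, and consider the cell $\nu_0+\{\sum t_jv_j:|t_j|\le1/(8M)\}$. By a $v_j$-segment we mean a maximal segment of the cell parallel to $v_j$. By the choice of $\gamma$, the set $\cF$ occupies at least three quarters of each such segment. Let $\cZ$ be the set of points of $\cF$ in the cell at which $\Lambda=0$.

\emph{Step 1: one segment.} Let $\{\nu_1+tv:t\in I\}$ be a $v_j$-segment, with $v=v_j$, and let $I_0\subset I$ be the closed set corresponding to $\cF$. For $t_0\in I_0$ and $|t-t_0|\le s$,
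\[
|k\cdot(\nu_1+t_0v)|\le|k\cdot(\nu_1+tv)|+s|k\cdot v|\le\sqrt2\,\bigl|k\cdot(\nu_1+(t+is)v)\bigr| .
\]
Hence $\nu_1+(t+is)v\in\cO$ on the closure of
\[
\{t+is:\ t\in\operatorname{int}I,\ \operatorname{dist}(t,I_0)<s<1/4\}.
\]
As $|I|\le1/8$, this is a Jordan domain. Its boundary is rectifiable and contains $I_0$. The function $\Lambda$ is holomorphic in the domain and continuous on its closure. By the theorem of F. and M. Riesz \cite{Duren}, such a function is zero if it vanishes on a boundary set of positive length. Therefore, on each $v_j$-segment, $\cZ$ is either null or all of $\cF$.

\emph{Step 2: one cell.} Suppose that the cell contains a point $\nu_1\in\cF\setminus\cZ$. Let $\Sigma_m$ be the slice of the cell through $\nu_1$ spanned by $v_1,\dots,v_m$. We show by induction that $\cZ$ is null in $\Sigma_m$. Step 1 gives the case $m=1$.

Assume the claim for $m$. Then $\cF\setminus\cZ$ occupies at least three quarters of almost every $v_1$-segment in $\Sigma_m$. By Step 1, $\cZ$ is null on each $v_{m+1}$-segment through a point of $\cF\setminus\cZ$. By Fubini's theorem, $\cZ$ occupies at most one quarter of almost every $v_1$-segment in $\Sigma_{m+1}$. It is then null on these segments, again by Step 1. This completes the induction, so in each cell $\cZ$ is either null or all of $\cF$.

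\emph{Step 3: all of $U$.} Two cells with sufficiently close centers share a subset of $\cF$ of positive measure, so they are of the same type. Since $U$ is connected, all cells are of the same type. Countably many cells cover $U$, and the dichotomy follows.

\emph{Step 4: volume.} Each torus is a graph $y=\nu+\Gamma_\nu(\theta)$ with $|\Gamma_\nu|\le C\mu_0r(\nu)$. We have $|\Gamma_\nu-\Gamma_{\nu'}|\le C\mu_0|\nu-\nu'|$. This follows from Lemma \ref{lem:counter} if $|\nu-\nu'|\le r(\nu)/2$, and from the supremum bound otherwise.

Fix $\theta$. For small $\mu_0$, the map $\nu\mapsto\Gamma_\nu(\theta)$ extends from $\cF\cap U$ to a $\frac12$-Lipschitz map on $\R^M$ of size less than $\bar r$. Then $\nu\mapsto\nu+\Gamma_\nu(\theta)$ is onto and $2$-Lipschitz. Every uncovered $y\in U$ is the image of a point of $(U\setminus\cF)\cup(U^+\setminus U)$. Summing the volumes of the resonant slabs gives $|U\setminus\cF|\le C\bar r$.
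\end{proof}

We now return to the target. If $Y=X+Q$, then $Y$ has the form \eqref{eq:freq} in the variables $\theta$ and $y=\omega(J)$, with
\begin{align}\label{eq:polar}
|f|\le C|Q|\big/\min_j|J_j|^{1/2},\qquad |g|\le C|J|^{1/2}|Q| .
\end{align}
These bounds hold for $|\im\theta|<\sigma$ and for complex $J$ near a point $J^0\in\Delta$ with $|J-J^0|\le\frac12\min_jJ^0_j$. We fix $\sigma$ so small that such points lie in $R_{\rho/2}$.

\begin{cor}\label{cor:01}
There are $\eps_0,C_1,C_2,C>0$ such that every real analytic $Y$ with $\|Y-X\|_\rho\le\eps\le\eps_0$ satisfies the hypothesis of Theorem \ref{thm:01} for
\[
r=C_1\sqrt\eps,\qquad U=\omega\Bigl(\prod\nolimits_j(a_j+C_2\sqrt\eps,\ b_j-C_2\sqrt\eps)\Bigr).
\]
Either the persistent frequencies form a null set, or $Y$ keeps the tori up to $C\sqrt\eps$.
\end{cor}
\begin{proof}
If $C_2$ is large compared with $C_1$, then \eqref{eq:polar} gives $|f|\le C\eps^{3/4}$ and $|g|\le C\eps$ on the required domains. Take $C_1$ large. The part of $R$ that has been removed and the set $U^+\setminus U$ both have volume $O(\sqrt\eps)$.
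\end{proof}

\begin{rem}
Analyticity is essential for the dichotomy. For $\dot\theta=y$, $\dot y=\eps Z(y)$ with a smooth bump function $Z$, one open set of tori survives and another is destroyed.
\end{rem}

\subsection{KAM Theory Uniform in the Learned Coordinates}
\begin{asm}\label{a:eq}
The region contains the equilibrium $0$, that is, all $a_j=0$. Moreover, $k\cdot\omega(0)\ne0$ for all $k\in\Z^M$ with $0<\sum|k_j|\le4$.
\end{asm}

Under this assumption, every $Y$ close to $X$ has a unique zero $x_*$ near the origin. The following is our main theorem.

\begin{thm}\label{thm:eq}
Under Assumption \ref{a:eq} there are $\eps_0,C>0$, depending only on the target and on $\rho$, with the following property. Let $Y$ be real analytic with $\|Y-X\|_\rho\le\eps\le\eps_0$, and suppose that $Y$ is a model on some neighborhood of $x_*$. Then $Y$ keeps the tori up to $C\sqrt\eps$.
\end{thm}

No bound is assumed on $u$, on $(Du)^{-1}$, on $H$, or on the size of the neighborhood. By Theorem \ref{thm:counter}, the conclusion fails for every box with $0\notin R$, even if $Y$ is a model on all of $R$.

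\begin{proof}
\emph{Step 1: normal form at the equilibrium.} We have $x_*=O(\eps)$, and the eigenvalues of $DY(x_*)$ lie within $C\eps$ of the distinct numbers $\pm i\omega_j(0)$. Differentiating $\Omega(\,\cdot\,,Y)=\dd H$ at $x_*$ shows that $DY(x_*)$ is a Hamiltonian matrix for the constant form $\Omega_*=\Omega_{x_*}$. Its spectrum is thus symmetric about the imaginary axis. Hence the eigenvalues are purely imaginary, say $\pm i\nu_{*j}$. A real affine change of variables that is $O(\eps)$-close to the identity moves $x_*$ to $0$ and makes the linear part $\dot z_j=i\nu_{*j}z_j$.

In the Poincar\'e--Dulac procedure, the monomial $z^\alpha\bar z^\beta$ in the $j$th equation has the divisor $(\alpha-\beta-e_j)\cdot\nu_*$. In degrees two and three, Assumption \ref{a:eq} bounds these divisors away from zero, except for the monomials $J_lz_j$. The coefficients of all the other monomials of these degrees are $O(\eps)$, because they vanish for $X$. A real polynomial change of variables that is $O(\eps)$-close to the identity therefore gives
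\begin{align}\label{eq:nf}
\dot z_j=i\tilde\omega_j(J)z_j+(GJ)_jz_j+Q_j,\qquad |Q|\le C\eps|x|^4\ \text{ on }R_{\rho/2}.
\end{align}
Here $\tilde\omega-\omega$ is real, affine and $O(\eps)$, with $\tilde\omega(0)=\nu_*$, and $G$ is a real matrix. These changes of variables and their bounds involve only $Y$.

The form $\Omega_*$ is invariant under the linear flow, and $\nu_{*j}\ne\pm\nu_{*l}$ for $j\ne l$. Hence
\[
\Omega_*=\sum\nolimits_jc_j\,\dd\theta_j\wedge\dd J_j,\qquad c_j\ne0 .
\]
We have no bounds on the numbers $c_j$. Apply Lemma \ref{lem:flux} to the round torus with actions $tJ$, taking $\nu=\tilde\omega(tJ)$. This gives $2c_jt^2J_j(GJ)_j=O(t^{5/2})$ as $t\to0$, with the model fixed. Hence $G=0$.

\emph{Step 2: smallness at every scale.} Use $y=\tilde\omega(J)$. This map is uniformly bi-Lipschitz on $\Delta$, so $|y-\nu_*|$ is comparable to $|J|$. Put
\[
r(\nu)=C_1\sqrt\eps\,|\nu-\nu_*|,\qquad
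U=\tilde\omega\bigl(\{J:\ C_2\sqrt\eps\,|J|<J_j<b_j-C_2\sqrt\eps\ \text{ for all }j\}\bigr).
\]
The set of actions here is convex, so $U$ is connected. Let $\nu_0=\tilde\omega(J^0)\in U$. If $C_2$ is large compared with $C_1\ge1$, the ball $|y-\nu_0|<r(\nu_0)$ corresponds to actions with $|J-J^0|\le\frac12\min_jJ^0_j$. From \eqref{eq:polar} and \eqref{eq:nf},
\[
|f|\le C\eps^{3/4}|J^0|^{3/2},\qquad |g|\le C\eps|J^0|^{5/2}.
\]
Thus $Y$ is $\mu$-small at $\nu_0$ with
\begin{align}\label{eq:mu}
\mu=C|J^0|^{1/2}/C_1 .
\end{align}
We choose $C_1$ so that $\mu\le\mu_0$ throughout $U$, then $C_2$, and then $\eps_0$. None of these choices involves $u$ or $H$. Theorem \ref{thm:01} now applies.

\emph{Step 3: the smallest tori persist.} Keep the model fixed, take $J^0=(t,\dots,t)$, and let $t\to0$. Put $p=(y-\nu_0)/r_0$. The ratio $r_0/t$ has a positive limit. Hence $x=\sqrt t\,\chi_t(\theta,p)$ on the real set $|p|\le1$, where $\chi_t$ converges in $C^\infty$. Since $\Omega$ is $C^1$, the form $\Omega/r_0$, written in the variables $(\theta,p)$, converges in $C^1$ to the constant form
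\[
\sum\nolimits_j\dd\theta_j\wedge(B_*\,\dd p)_j,\qquad B_*=\operatorname{diag}(c_j)\,D\tilde\omega(0)^{-1}.
\]
The matrix $B_*$ is invertible.

Work in the rescaled variables. Let $\nu\in\cF$ lie in the cell at $\nu_0$, and let $(K,W,\lambda,N)$ be given by Lemma \ref{lem:counter}. For small $a\in\R^M$ put $K_a=K+Wa$. By \eqref{eq:inv},
\[
Y(K_a)-DK_a(\nu+a)=\bigl(0,\ \lambda+N(K^y_a-\nu)\bigr)+O(|a|^2).
\]
For small $t$ these tori lie in the neighborhood where $Y$ is a model. Lemma \ref{lem:flux} then shows that the $C^1$ function $\Phi$ with components
\[
\Phi_j(a)=r_0^{-1}\bigl\langle\Omega_{K_a}\bigl(\partial_jK_a,\ (0,\lambda+N(K_a^y-\nu))\bigr)\bigr\rangle
\]
satisfies $\Phi(0)=0$ and $D\Phi(0)=0$.

With $K$ and $W$ held fixed, $(\Phi(0),D\Phi(0))$ is a linear function of $(\lambda,N)$. By \eqref{eq:mu}, $|\bx-\bx_0|_{\sigma/2}\to0$ as $t\to0$. So this linear function converges, uniformly in $\nu$, to the invertible map $(\lambda,N)\mapsto(B_*\lambda,B_*N)$. For small $t$ it follows that $\Lambda(\nu)=0$ for all $\nu\in\cF$ in the cell. The cell lies in $U$ for small $\eps$ and $t$, so a set of positive measure persists.

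The required size of $t$ depends on $u$, but Theorem \ref{thm:01} needs only positive measure. Thus every $\nu\in\cF\cap U$ persists. The quantities $\bar r$ and $|U^+\setminus U|$ and the volume removed from $R$ are all $O(\sqrt\eps)$. The changes of variables in Step 1 are $O(\eps)$-close to the identity, and the theorem follows.
\end{proof}

\subsection{KAM Theory under a Bound on the Distortion}
If the region omits the equilibrium, Theorem \ref{thm:counter} shows that some condition on the model is necessary. A condition on the first derivatives of $u$ is enough, and it is needed only on a small part of the region. Fix a closed ball $\mathcal B$ in the interior of $\Delta$, and put $V=\{x:J\in\mathcal B\}$.

\begin{thm}\label{thm:dist}
For every $\beta\in(0,1)$ there are $\eps_0,C>0$ with the following property. Let $Y$ be real analytic with $\|Y-X\|_\rho\le\eps\le\eps_0$. If $Y$ is a model on $V$ with
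\[
\dis_V(u)\le\eps^{-\beta},
\]
then $Y$ keeps the tori up to $C\sqrt\eps$.
\end{thm}

The proof is in Appendix \ref{app:dist}. Its idea is the following. By Lemma \ref{lem:flux}, a drift of the actions forces the average of $\Omega$ over the tori to be almost degenerate. This is not an immediate contradiction, because $\Omega$ may oscillate arbitrarily fast. However, the flow shears and preserves $\Omega$, which makes the tori almost Lagrangian. For such a closed form, averaging almost commutes with the Pfaffian. The averaged form is therefore non-degenerate in the mean, which rules out the drift.

\begin{rem}
Theorems \ref{thm:counter} and \ref{thm:dist} show that, when $0\notin R$, the distortion needed to destroy the tori grows polynomially in $1/\eps$. The exponent lies between $1$ and $2M-1$. We do not determine it.
\end{rem}

\subsection{Models with Non-Zero Training Loss}
\begin{asm}\label{a:data}
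The points $x_1,\dots,x_n$, with $n\ge3$, are independent samples from a density on $R$ that is bounded below by a positive constant. The hypothesis class consists of models on $R$ with $\|Y-X\|_{\rho_0}\le A$, where $\rho_0$ and $A$ are fixed.
\end{asm}

The number $A$ need not be small, and the bound concerns only the vector field. Put
\[
L_{\rm train}=\frac1n\sum_{i=1}^n|Y(x_i)-X(x_i)|^2,\qquad
\bar L=L_{\rm train}+\frac{(\ln n)^{2M+1}+\ln(1/\delta)}{n}.
\]

\begin{thm}\label{thm:stat}
Let Assumption \ref{a:data} hold and let $\beta\in(0,\frac12)$. There are $L_0,C>0$ such that the following holds with probability at least $1-\delta$. Every model in the class with $\bar L\le L_0$ keeps the tori up to $C\bar L^{\beta/2}$, provided that Assumption \ref{a:eq} holds or that $\dis_V(u)\le\bar L^{-\beta}$.
\end{thm}
\begin{proof}
Write $F=Y-X$. The Taylor polynomial of $F$ of degree $m$ at a point of $R$ has error at most $CA2^{-m}$ on the complex ball of radius $\rho_0/2$. Cover $R$ by finitely many such balls, take $m$ of order $\ln n$, and round the coefficients. This shows that the class has a $(1/n)$-net in $C^0(R)$ whose cardinality $\mathcal C$ satisfies $\ln\mathcal C\le C(\ln n)^{2M+1}$.

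For an element of the net with expected loss $L$, the Chernoff bound gives $\Pr(L_{\rm train}<L/2)\le e^{-nL/(8A^2)}$. By a union bound, with probability at least $1-\delta$ we have $\|F\|_{L^2(R)}^2\le C\bar L$ for the whole class.

Each point of $R$ is a vertex of a parallelepiped in $R$ that is congruent to a fixed one of diameter at most $\rho_0/4$. Expand the Taylor polynomial in products of Legendre polynomials on this parallelepiped. On the complex $\rho$-neighborhood, these normalized products are bounded by $Cm^Ce^{Cm\sqrt\rho}$, with $C$ independent of $\rho\le\rho_0/4$. Therefore
\[
\|F\|_\rho\le Cm^Ce^{Cm\sqrt\rho}\bigl(\bar L^{1/2}+2^{-m}\bigr).
\]
Fix $\vartheta\in(\beta,\frac12)$. Choosing $2^{-m}$ comparable to $\bar L^{1/2}$ and $\rho$ small gives $\|F\|_\rho\le\eps:=C\bar L^\vartheta$. Now apply Theorem \ref{thm:eq}, or Theorem \ref{thm:dist} with an exponent in $(\beta/\vartheta,1)$.
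\end{proof}

\section{Concluding Remarks}
When the coordinates are learned, the Hamiltonian form of a model does not by itself preserve quasi-periodic motion, however accurate the vector field is. We proved that either of two additions is sufficient. One is to include a non-resonant elliptic equilibrium in the training region. The other is to limit the distortion of the coordinate network on one tube of tori. In both cases the lost volume has the same order as in the classical theorem, where the symplectic form is known. The proofs use only the form $\Omega$, so they also apply to exact symplectic forms that are learned directly, as in \cite{NSF}.

Three questions remain open: the optimal exponent in Theorem \ref{thm:dist}, the effect of low-order resonances at the equilibrium, and whether Theorem \ref{thm:eq} has an analogue for smooth, non-analytic fields that are models on all of $R$.

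\appendix
\section{Proof of Lemma \ref{lem:counter}}\label{app:newton}
The constants in this section depend only on $M$ and $\sigma$. Define the error $E=(E_1,E_2)$ of $\bx$ by
\[
E_1=Y_\Lambda(K)-\cL K,\qquad E_2=DY_\Lambda(K)W-\cL W-DK .
\]
For errors, $|\cdot|_s$ denotes the supremum norm on $|\im\theta|<s$. The Cauchy estimates give $|E(\bx_0)|_{3\sigma/4}\le C\mu$. Suppose that $|\bx-\bx_0|_s\le\mu_1$, where $\sigma/4\le s\le3\sigma/4$ and $\mu_1$ is small.

\paragraph{The linearized equation.}
The square matrix $P=(DK,W)$ is close to the identity. Differentiating $E_1$ in $\theta$ shows that, for every $\xi$,
\begin{align}\label{eq:frame}
(DY_\Lambda(K)-\cL)(P\xi)=P(\cN-\cL)\xi+(DE_1,E_2)\xi,\qquad
\cN=\begin{pmatrix}O&I\\O&O\end{pmatrix}.
\end{align}
Write increments as $\delta K=P\xi$ and $\delta W=P\eta$. Let $\mathcal A$ be the derivative of $E$ at $\bx$ with the last term of \eqref{eq:frame} omitted, for both $\xi$ and $\eta$. The equation $\mathcal A\,\delta\bx=(h_1,h_2)$ becomes
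\begin{align}
(\cN-\cL)\xi&=P^{-1}\bigl[h_1+(0,\delta\lambda+\delta N(K^y-\nu))\bigr],\label{eq:l1}\\
(\cN-\cL)\eta&=P^{-1}\bigl[h_2+(0,\delta N\,W^y)+D(P\xi)-D^2Y(K)[P\xi,W]\bigr].\label{eq:l2}
\end{align}
An equation $(\cN-\cL)\xi=w$ is solvable exactly when $\langle w^y\rangle=0$. Its solutions are
\[
\xi^y=\langle w^\theta\rangle-\cL^{-1}w^y,\qquad
\xi^\theta=\text{const}+\cL^{-1}(\xi^y-w^\theta).
\]
Here $\cL^{-1}$ divides the $k$th Fourier coefficient by $ik\cdot\nu$. For $\nu\in\cO$, its norm is at most $Cd^{-C}$ when the strip is narrowed by $d$.

Regard $b=(\delta\lambda,\delta N,\langle\xi^\theta\rangle,\langle\eta^\theta\rangle)$ as given. Solve \eqref{eq:l1} and then \eqref{eq:l2}, each after discarding the mean of the $y$-component of its right-hand side. It remains to make four quantities vanish: the two discarded means, $\langle\delta K^\theta\rangle$ and $\langle\delta W^\theta\rangle$. This is a square linear system for $b$. Its matrix is the identity when $\bx=\bx_0$ and $f=g=0$. Estimating its entries on a fixed strip shows that in general it is $I+O(\mu_1+\mu)$. Hence there is exactly one solution that preserves the normalization, and
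\begin{align}\label{eq:tame}
|\delta\bx|_{s-d}\le Cd^{-C}|h|_s .
\end{align}

\paragraph{Existence.}
By Taylor's formula and \eqref{eq:frame},
\begin{align}\label{eq:quad}
|E(\bx+\delta\bx)-E(\bx)-\mathcal A\,\delta\bx|_{s-d}
\le C|\delta\bx|_{s-d}^2+Cd^{-1}|E(\bx)|_s|\delta\bx|_{s-d}.
\end{align}
The terms containing $\cL$ are linear and cancel, so this bound does not involve $|\nu|$. Put $s_n=\sigma/2+2^{-n}\sigma/4$ and $\bx_{n+1}=\bx_n-\mathcal A_n^{-1}E(\bx_n)$. Then \eqref{eq:tame} and \eqref{eq:quad} give
\[
|E(\bx_{n+1})|_{s_{n+1}}\le C^{n+1}|E(\bx_n)|_{s_n}^2 .
\]
For small $\mu$ the errors decrease doubly exponentially. The iterates stay within $C\mu<\mu_1$ of $\bx_0$ and converge to a normalized solution.

\paragraph{Dependence on $\nu$.}
The multiplier $1/(k\cdot\nu)$ has Lipschitz constant at most $C|k|^{2\tau+1}$ on $\cO$. The other operations are products, inverses of matrices near the identity, and compositions with holomorphic functions at a fixed distance from the boundary of their domain. Thus \eqref{eq:tame}, \eqref{eq:quad} and the initial bound also hold when each norm is replaced by its supremum over $\cO$ plus the Lipschitz constant in $\nu$. This gives the Lipschitz estimate. Every operation preserves reality for real $\nu$ and holomorphy on discs in $\cO$, and so does the uniform limit.

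\paragraph{Uniqueness.}
Let $\delta\bx$ be the difference of two normalized solutions within $\mu_1$ of $\bx_0$. By \eqref{eq:tame} and \eqref{eq:quad}, $|\delta\bx|_{s-d}\le Cd^{-C}|\delta\bx|_s^2$. Iterating this along the widths $\sigma/4+2^{-n}\sigma/4$ gives $\delta\bx=0$ when $\mu_1$ is small. \qed

\section{Proof of Theorem \ref{thm:dist}}\label{app:dist}
For a two-form $\Omega$ in variables $(\theta,p)\in\T^M\times\R^M$, let $\Omega_{\theta\theta}$ be the matrix with entries $\Omega(\partial_{\theta_j},\partial_{\theta_l})$. Let $B(p)$ be the matrix with entries $\langle\Omega(\partial_{\theta_j},\partial_{p_l})\rangle$. The Pfaffian is denoted by $\Pf$.

\begin{lem}\label{lem:pf}
Let $\Omega$ be an exact $C^1$ two-form on the product of $\T^M$ and a ball of radius $\ell$. If $|\Omega|\le1$, then
\[
\inf|\Pf\Omega|\le\sup|\det B|+C\ell^{-1}\sup|\Omega_{\theta\theta}| ,
\]
where $C$ depends only on $M$.
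\end{lem}
\begin{proof}
We may assume that $\Pf\Omega$ never vanishes, so it has constant sign. Let $T_w$ be the translation of $\theta$ by $w$, and let $\bar\Omega$ be the mean of $T_w^*\Omega$ over $w\in[0,2\pi]^M$. Exactness gives $\bar\Omega_{\theta\theta}=0$, and so $|\Pf\bar\Omega|=|\det B|$.

By Cartan's formula, $T_w^*\Omega-\Omega=\dd\int_0^1\iota_wT_{sw}^*\Omega\,\dd s$. Hence $\bar\Omega-\Omega=\dd\Xi$, where $|\Xi|\le C$ and the $\dd\theta$-components of $\Xi$ are at most $C\sup|\Omega_{\theta\theta}|$. For a bump function $\chi(p)\ge0$ supported in the ball, Stokes' theorem gives
\[
\int\chi\,(\bar\Omega^M-\Omega^M)
=-\int\dd\chi\wedge\Xi\wedge\sum_{j=0}^{M-1}\Omega^j\wedge\bar\Omega^{M-1-j}.
\]
Each non-zero term on the right contains $M$ differentials $\dd\theta_l$, and $\dd\chi$ supplies none of them. So either $\Xi$ supplies one, or one of the $M-1$ two-forms supplies two. The right-hand side is therefore at most $C\sup|\Omega_{\theta\theta}|\int|\nabla\chi|$ in absolute value. Choose $\chi$ with $\int|\nabla\chi|\le C\ell^{-1}\int\chi$.
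\end{proof}

We use the setting of Corollary \ref{cor:01}. Let $\mathcal B'$ be the ball concentric with $\mathcal B$ of half the radius. Fix $\gamma_1>0$ such that the frequencies $\nu\in\omega(\mathcal B')$ with $|k\cdot\nu|\ge\gamma_1|k|^{-\tau}$ for all $k\ne0$ have positive measure. For small $\eps$ they belong to $\cF\cap U$. By the corollary, it suffices to show that each of them persists. Fix such a $\nu$ and put $p=y-\nu$.

Let $\alpha>0$ be small in terms of $M$, with $3\alpha<1-\beta$. Put
\[
e_0=C\eps,\quad e_{n+1}=e_n^2,\quad \ell_n=e_n^\alpha,\quad
d_n=\ell_n^{1/(2\tau+2)},\quad \sigma_0=\sigma,\quad\sigma_{n+1}=\sigma_n-d_n .
\]
For small $\eps$, all $\sigma_n$ exceed $3\sigma/4$. We construct real analytic changes of variables $\Psi_n$, with $\Psi_0$ the identity, such that
\begin{align}\label{eq:ind}
|\Psi_n^*Y-(\nu+p,0)|\le e_n\qquad\text{for }|\im\theta|<\sigma_n,\ |p|<\ell_n .
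\end{align}
They will satisfy $\Psi_{n+1}=\Psi_n\circ\psi_n$, where $\psi_n$ is within $Ce_n^{3/4}$ of the identity in $C^2$. All the coordinate systems are then uniformly close to the original one. Since $|\Omega|\le\|Du\|^2$ and $|\Pf\Omega|=|\det Du|$ in the variables $x$, we can multiply $\Omega$ and $H$ by a constant so that, at real points and in all these systems,
\begin{align}\label{eq:pf}
|\Omega|\le1,\qquad|\Pf\Omega|\ge c\,\eps^\beta .
\end{align}
Estimate \eqref{eq:ind} holds for $n=0$. Assume it for $n$, and omit the index from $e,\ell,d$.

\paragraph{Step 1: averaging.}
Suppose that the field is $(\nu+p,0)+\bar Q(p)+Q(\theta,p)$, with $|\bar Q|\le2e$ and $|Q|\le\eta\le e$. Let $Q'$ consist of the Fourier modes of $Q$ with $0<|k|\le k_*:=(\gamma_1/(2\ell))^{1/(\tau+1)}$. For these modes, $|k\cdot(\nu+p)|\ge\frac12\gamma_1|k|^{-\tau}$. Solve
\[
(\nu+p)\cdot\partial_\theta\,\xi^p=Q'^{\,p},\qquad
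(\nu+p)\cdot\partial_\theta\,\xi^\theta=\xi^p+Q'^{\,\theta}
\]
with $\langle\xi\rangle=0$. The pullback of the field by $\mathrm{id}+\xi$ is
\[
(\nu+p,0)+(I+D\xi)^{-1}\bigl[(\bar Q+Q)\circ(\mathrm{id}+\xi)-Q'\bigr].
\]
Narrow the strip by $d/4$ and the ball by $\ell/8$. There $|\xi|_{C^2}\le\ell^{-C_*}\eta$ for small $\eps$, where $C_*$ depends only on $M$. The modes beyond $k_*$ contribute at most $\ell^{-C_*}\eta\exp(-ck_*d)$, and $k_*d\ge c\,\ell^{-1/(2\tau+2)}$. If $\alpha$ is small in terms of $C_*$, the new field is
\[
(\nu+p,0)+\bar Q+\langle Q\rangle+Q_{\rm new},\qquad |Q_{\rm new}|\le e^{3/4}\eta,
\]
and $|\xi|_{C^2}\le e^{3/4}$.

Perform this step four times, starting from $\bar Q=0$ and $\eta=e$. Then take $p+\bar Q^\theta(p)$ as the new variable $p$. Let $\psi_n$ be the composite change of variables. On $|\im\theta|<\sigma_{n+1}$, $|p|<\ell/4$ the field becomes
\begin{align}\label{eq:avg}
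(\nu+p,\ Z(p))+Q,\qquad|Z|\le3e,\quad|Q|\le2e^4 .
\end{align}
As $\ell_{n+1}=\ell^2$, the induction will be complete once we show that $|Z|\le e^2/2$ for complex $|p|<\ell^2$.

\paragraph{Step 2: the tori are almost Lagrangian.}
Let $T=c_1\ell/e$ with a small constant $c_1$. A real orbit of \eqref{eq:avg} through a point with $|p|\le\ell/16$ stays in $|p|\le\ell/8$ for $|t|\le T$. There $|DZ|\le Ce/\ell$ and $|DQ|\le e^3$. In the variables $(\delta\theta/T,\delta p)$ and the time $t/T$, the matrix of the variational equation is $\cN+O(c_1+T^2e^3)$. Hence the derivative of the time-$T$ map sends $(0,v)$ to $(TA_1v,A_2v)$, where $\|A_i-I\|\le1/2$.

Apply this to the orbit that ends at the given point. The flow preserves $\Omega$ and $|\Omega|\le1$, so at that point
\[
\bigl|\Omega\bigl((TA_1v,A_2v),(TA_1v',A_2v')\bigr)\bigr|\le|v||v'|\qquad\text{for all }v,v'.
\]
Expanding gives $T^2|A_1^\top\Omega_{\theta\theta}A_1|\le C(1+T)$. Therefore
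\begin{align}\label{eq:lag}
|\Omega_{\theta\theta}|\le Ce/\ell\qquad\text{for real }|p|\le\ell/16 .
\end{align}

\paragraph{Step 3: the drift is of second order.}
Suppose that $|Z|>e^2/2$ at some complex point with $|p|<\ell^2$. On this ball, the Taylor polynomial of $Z$ of fixed degree $q\ge2/\alpha$ has error at most $Ce\ell^{q}\le Ce^3$. All norms on the polynomials of degree $q$ in $p/\ell^2$ are equivalent. Thus the supremum of the polynomial over the real ball is at least $ce^2$, and its gradient is at most $C\ell^{-2}$ times that supremum. It follows that $|Z|\ge ce^2$ on some real ball of radius $c\ell^2$ inside $|p|<\ell^2$.

Lemma \ref{lem:flux}, applied to the torus $\T^M\times\{p\}$ with frequency $\nu+p$, gives $|B(p)Z(p)|\le Ce^4$. Since $B$ is bounded, $|\det B|\le Ce^2$ on the small real ball. Lemma \ref{lem:pf} on that ball, together with \eqref{eq:pf} and \eqref{eq:lag}, yields
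\[
c\,\eps^\beta\le Ce^2+Ce/\ell^3\le C\eps^{1-3\alpha}.
\]
The constants do not depend on $n$, and $1-3\alpha>\beta$. This is a contradiction for small $\eps$, which proves \eqref{eq:ind} for $n+1$.

\paragraph{Step 4: passage to the limit.}
The maps $\Psi_n$ are uniformly bounded in $C^2$. Hence $\Psi_n(\cdot,0)$ and $\partial_p\Psi_n(\cdot,0)$ converge on $|\im\theta|<3\sigma/4$ to limits $K$ and $W$ within $C\eps^{3/4}$ of the unperturbed ones. Take the identity $Y\circ\Psi_n=D\Psi_n\cdot\Psi_n^*Y$ and its $p$-derivative at $p=0$. By \eqref{eq:ind} and $e_n/\ell_n\to0$, their limits are the equations \eqref{eq:inv} with $\Lambda=0$.

Translating $\theta$ and replacing $W$ by $W-DK\langle W^\theta\rangle$ preserves these equations and normalizes the solution. In the rescaled variables at $\nu$, where $r=C_1\sqrt\eps$, it lies within $C\eps^{1/4}\le\mu_1$ of $\bx_0$. By the uniqueness in Lemma \ref{lem:counter}, $\nu$ persists. Corollary \ref{cor:01} completes the proof. \qed

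\end{document}
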